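# A short convergence proof for a decomposition method for the zero-sum lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristofari's AS-ZSL algorithm solves lasso problems with zero-sum constraint by 2-coordinate descent on the variables that an active-set estimate leaves free. We give a short proof of its global convergence theorem. The proof rests on one inequality, which bounds the optimality gap in terms of the objective decrease over three consecutive iterations. It requires no extraction of convergent subsequences, no smooth reformulation and no continuity of the multiplier function. It also covers the unregularized case, where the objective may fail to be coercive. As a by-product, the whole sequence of iterates converges linearly.

## 1 Introduction

This paper is about the problem

$$
\min\ \tfrac12\|Ax-y\|^2+\lambda\|x\|_1\qquad\text{subject to}\qquad \sum_{i=1}^n x_i=0, \tag{1}
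$$

with data $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\lambda\ge0$. The constraint comes from log-contrast models for compositional data [1], and the $\ell_1$ term was added in [9] for variable selection.

To solve (1), Cristofari [5] introduced the Active-Set Zero-Sum-Lasso (AS-ZSL) algorithm, which builds on the almost cyclic 2-coordinate descent (AC2CD) method of [3, 4]. The main result of [5], Theorem 4.6, says that the iterates have limit points and that all of them solve (1). To our knowledge, the proof given there is the only one available. It obtains optimality conditions from a reformulation in $2n$ variables, and relates them to pairwise optimality by a case analysis of directional derivatives. It then shows by contradiction that the steps vanish, and passes to the limit along subsequences on which all the choices of the algorithm are constant. The existence of limit points is deduced from coercivity, which fails, for example, when $\lambda=0$ and $n>m+1$.

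Our proof follows the classical pattern of combining sufficient decrease with a bound on a subgradient [2, 10, 11]. The decrease estimate we use is standard for exact coordinate minimization; see [7] for the $\ell_1$ case. The closest analysis is that of Lee and Yun [8], who bound the KKT residual after a cycle of AC2CD, using as multiplier the partial derivative of the variable shared by all pairs. They deduce linear convergence under quadratic growth. Their results concern a smooth objective with a compact level set, Armijo steps, and cycles that visit every variable, so they do not cover AS-ZSL.

The difficulty specific to AS-ZSL is that a cycle skips some variables, on the basis of a multiplier estimate computed earlier. We resolve it by looking at the *preceding* cycle too. That cycle makes the partial derivatives of the objective nearly equal on the support of the iterate, and the multiplier estimate is an average of exactly these numbers. Hence the skipped variables and the visited ones satisfy approximate optimality conditions with a common multiplier. No result of [5] is assumed.

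Section 2 contains the notation and a lemma on line minimization, and Section 3 recalls the algorithm. The proof is in Section 4, followed by closing comments in Section 5. Appendix A deals with repeated columns of $A$.

## 2 Preliminaries and optimality results

### 2.1 Notation

We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $A^i$ for the $i$th column of $A$ and $\|\cdot\|$ for the Euclidean norm. Let

$$
\varphi(x)=\tfrac12\|Ax-y\|^2,\qquad f(x)=\varphi(x)+\lambda\|x\|_1 .
$$

When $x_i\ne0$, the function $f$ has the partial derivative $\nabla_i f(x)=\nabla_i\varphi(x)+\lambda\operatorname{sign}(x_i)$. In general, its subdifferential in the $i$th variable is

$$
\partial_i f(x)=
\begin{cases}
\{\nabla_i f(x)\}, & x_i\ne0,\\
\nabla_i\varphi(x)+[-\lambda,\lambda], & x_i=0.
\end{cases}
$$

### 2.2 Optimality along a line

Suppose that $v_i\in\partial_i f(x)$ for every $i$. Adding the exact expansion of the quadratic $\varphi$ to the subgradient inequality for $\lambda\|\cdot\|_1$ gives

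$$
f(w)\ge f(x)+v^T(w-x)+\tfrac12\|A(w-x)\|^2,\qquad \forall w\in\mathbb R^n. \tag{2}
$$

By an *update of the pair* $(i,j)$ we mean the replacement of the current point $u$ with a minimizer of $f$ on $\{u+\xi(e_i-e_j):\xi\in\mathbb R\}$. If $i=j$, nothing moves.

**Lemma 2.1.** *Let $z$ be obtained from $u$ by an update of the pair $(i,j)$, with $i\neq j$. Then*

(i) *$\partial_i f(z)\cap\partial_j f(z)\neq\emptyset$;*

(ii) *$f(u)-f(z)\ge\frac14\|A^i-A^j\|^2\,\|u-z\|^2$.*

*Proof.* The convex function $t\mapsto f(z+t(e_i-e_j))$ is minimized at $t=0$, where its subdifferential is $\partial_i f(z)-\partial_j f(z)$. This set therefore contains $0$, which is (i). Consequently, (2) can be applied at $x=z$, $w=u$ with $v_i=v_j$. Since $u-z$ is a multiple of $e_i-e_j$, the linear term vanishes and the quadratic term is the right-hand side of (ii). ∎

## 3 The algorithm

We recall AS-ZSL from [5]. Its parameters are $\theta,\tau\in(0,1]$ and $p>0$. Unless $x^0=0$ is optimal, it picks a feasible $x^1$ with $f(x^1)<f(0)$, and it runs until an optimal point is found. At iteration $k\ge1$, a vector $\pi^k$ determines the sets

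$$
\mathcal A^k=\{i: x^k_i=0,\ |\pi^k_i|\le\lambda\},\qquad \mathcal N^k=\{1,\dots,n\}\setminus\mathcal A^k. \tag{3}
$$

The variables in $\mathcal A^k$ remain zero during the iteration. Both $\pi^k$ and $x^{k+1}$ come from one of the following two strategies.

### 3.1 Strategy MVP

Set $\pi^k=\nabla\varphi(x^k)-\mu(x^k)e$, where the *multiplier function* is the weighted average

$$
\mu(x)=\frac{\sum_{i:\,x_i\ne0}|x_i|^p\,\nabla_i f(x)}{\sum_{i:\,x_i\ne0}|x_i|^p},\qquad x\neq0. \tag{4}
$$

The point $x^{k+1}$ results from one update of a maximal violating pair $(\hat\imath,\hat\jmath)$. Here $\hat\imath$ minimizes $\max\partial_i f(x^k)$ and $\hat\jmath$ maximizes $\min\partial_i f(x^k)$ over $i\in\mathcal N^k$.

### 3.2 Strategy AC2CD

Keep $\pi^k=\pi^{k-1}$ and select an index $j(k)\in\mathcal N^k$, which we call the *pivot*, with

$$
|x^k_{j(k)}|\ge\tau\|x^k\|_\infty. \tag{5}
$$

Starting from $x^k$, update the pair $(i,j(k))$ once for each $i\in\mathcal N^k$, in any order. The last point of this cycle is $x^{k+1}$.

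### 3.3 Choosing the strategy

Iteration $1$ uses Strategy MVP. Iteration $k\ge2$ uses it if iteration $k-1$ did not and

$$
f(x^{k-1})-f(x^k)\le\theta\max\{f(x^{k-1}),1\}. \tag{6}
$$

All other iterations use Strategy AC2CD.

We keep the standing convention of [5, Section 4.1] that $f$ is strictly convex along every search direction. That is, $A^i\ne A^j$ whenever a pair with $i\ne j$ is updated. Appendix A explains why this costs no generality.

## 4 Convergence analysis

Fix an infinite sequence $\{x^k\}$ generated by AS-ZSL. Updates preserve feasibility and never increase $f$, so

$$
0\le f(x^{k+1})\le f(x^k)\le f(x^1)<f(0),\qquad\forall k\ge1.
$$

This has two consequences, whose counterparts are also used in [5]. First, since $f$ is continuous at $0$, there is $r>0$ such that

$$
\|x^k\|_\infty\ge r,\qquad\forall k\ge1. \tag{7}
$$

Second, $\{f(x^k)\}$ converges. Thus (6) holds for all large $k$, and from then on the strategies alternate. So there is a set $K=\{\bar k,\bar k+2,\bar k+4,\dots\}$ such that, for $k\in K$, iteration $k$ uses Strategy MVP and iterations $k\pm1$ use Strategy AC2CD.

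For $k\ge2$, let $Z^k$ be the set of all points visited from $x^{k-1}$ to $x^{k+2}$, including these two and the intermediate points of the cycles. Define

$$
\varepsilon_k=\sqrt{f(x^{k-1})-f(x^{k+2})},
$$

and note that $\varepsilon_k\to0$. Below, the constants implied by $O(\cdot)$ do not depend on $k$.

The points of $Z^k$ are linked by at most $3n$ updates. Each of them lowers $f$ by at most $\varepsilon_k^2$, and so has length $O(\varepsilon_k)$ by Lemma 2.1(ii). Since $\nabla\varphi$ is affine, we get

$$
\|z-z'\|=O(\varepsilon_k),\qquad\|\nabla\varphi(z)-\nabla\varphi(z')\|=O(\varepsilon_k),\qquad\forall z,z'\in Z^k. \tag{8}
$$

### 4.1 Global convergence

**Proposition 4.1.** *There is a constant $C$ such that, for all sufficiently large $k\in K$ and all feasible $w$,*

$$
f(x^{k+2})-f(w)\le C\,\varepsilon_k\,\|x^{k+2}-w\|. \tag{9}
$$

*Proof.* We first show that each of the two cycles $\ell=k\pm1$ satisfies

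$$
\operatorname{dist}\bigl(\nabla_{j(\ell)}f(x^k),\ \partial_i f(x^{\ell+1})\bigr)=O(\varepsilon_k),\qquad\forall i\in\mathcal N^\ell. \tag{10}
$$

Write $j=j(\ell)$. By (5) and (7), we have $|x^\ell_j|\ge\tau r$. For large $k$, it follows from (8) that the $j$th coordinate has a constant non-zero sign on $Z^k$. Hence $\nabla_j f$ is defined on $Z^k$ and varies there by $O(\varepsilon_k)$. This gives (10) for $i=j$.

For $i\ne j$, let $z$ be the point produced by the update of $(i,j)$ in cycle $\ell$. Then $\nabla_j f(z)\in\partial_i f(z)$ by Lemma 2.1(i). The $i$th coordinate does not move again in this cycle, so $\partial_i f(x^{\ell+1})$ is the translate of $\partial_i f(z)$ by $\nabla_i\varphi(x^{\ell+1})-\nabla_i\varphi(z)=O(\varepsilon_k)$. This proves (10).

Now take $\ell=k-1$. Every index $i$ with $x^k_i\ne0$ belongs to $\mathcal N^{k-1}$. So, by (10), the numbers $\nabla_i f(x^k)$ with $x_i^k\neq0$ differ from one another by $O(\varepsilon_k)$. One of them is $\nabla_{j(k+1)}f(x^k)$, and $\mu(x^k)$ is a weighted average of them. Therefore

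$$
\mu(x^k)=\nabla_{j(k+1)}f(x^k)+O(\varepsilon_k).
$$

Substituting this into (10) with $\ell=k+1$, we obtain

$$
\operatorname{dist}\bigl(\mu(x^k),\ \partial_i f(x^{k+2})\bigr)=O(\varepsilon_k) \tag{11}
$$

for every $i\in\mathcal N^{k+1}$.

If instead $i\in\mathcal A^{k+1}$, then $x_i^{k+2}=0$, so that $\partial_i f(x^{k+2})=\nabla_i\varphi(x^{k+2})+[-\lambda,\lambda]$. Moreover, (3) and $\pi^{k+1}=\pi^k$ give $\mu(x^k)\in\nabla_i\varphi(x^k)+[-\lambda,\lambda]$. By (8), the bound (11) holds for these indices as well.

We can thus choose $v_i\in\partial_i f(x^{k+2})$, $i=1,\dots,n$, with $\|v-\mu(x^k)e\|=O(\varepsilon_k)$. For feasible $w$ we have $e^T(x^{k+2}-w)=0$, so (2) yields

$$
f(x^{k+2})-f(w)\le\bigl(v-\mu(x^k)e\bigr)^T(x^{k+2}-w).
$$

The Cauchy–Schwarz inequality now gives (9). ∎

The main theorem of [5] follows.

**Theorem 4.2.** *For every $\lambda\geq0$, any infinite sequence $\{x^k\}$ generated by AS-ZSL has limit points, and each of them is an optimal solution of (1).*

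*Proof.* It suffices to show that $\{x^k\}$ is bounded. Limit points then exist, and each is feasible with objective value $\lim_k f(x^k)$. By (9) and $\varepsilon_k\to0$, this value is at most $f(w)$ for every feasible $w$.

If $\lambda>0$, then $\|x^k\|_1\le f(0)/\lambda$, and we are done.

If $\lambda=0$, then (1) is a least-squares problem on a subspace. Its solution set $X^*$ is a translate of $L=\{d:e^Td=0,\ Ad=0\}$. Let $f^*$ be the optimal value and $\Delta_k=f(x^k)-f^*$. If $w$ is the point of $X^*$ nearest to $x^k$, then $x^k-w$ lies in $e^\perp\cap L^\perp$, a subspace on which $A$ is injective. Also $\Delta_k=\frac12\|A(x^k-w)\|^2$, because $\nabla\varphi(w)^T(x^k-w)=0$. Hence

$$
\operatorname{dist}(x^k,X^*)=O\bigl(\sqrt{\Delta_k}\bigr). \tag{12}
$$

Applying (9) with the solution nearest to $x^{k+2}$ gives $\Delta_{k+2}=O(\varepsilon_k\sqrt{\Delta_{k+2}})$. So, for some $M>0$ and all large $k\in K$,

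$$
\Delta_{k+2}\le M\varepsilon_k^2\le M(\Delta_{k-2}-\Delta_{k+2}),\qquad\text{and thus}\qquad\Delta_{k+2}\le\frac{M}{1+M}\,\Delta_{k-2}.
$$

The non-increasing sequence $\{\Delta_k\}$ therefore decays geometrically, and so does $\varepsilon_k\le\sqrt{\Delta_{k-1}}$. By (8), $\sum_k\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ is bounded. ∎

### 4.2 Linear convergence

The proof of Theorem 4.2 is complete, and this subsection only records a by-product. It uses Hoffman's bound [6]: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant, depending on the system, times the largest violation at that point.

**Corollary 4.3.** *For every $\lambda\ge0$, there are an optimal solution $\bar x$ and $q\in(0,1)$ such that $\|x^k-\bar x\|=O(q^k)$.*

*Proof.* Define $X^*$, $f^*$ and $\Delta_k$ as above. The preceding proof shows, for any $\lambda$, that (12) makes $\|x^{k+1}-x^k\|$ decay geometrically. So we only need (12), which follows by a standard argument (compare [10, 11]).

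Fix $x^*\in X^*$ and write

$$
f(x)-f^*=\tfrac12\|A(x-x^*)\|^2+\psi(x),\qquad \psi(x)=\nabla\varphi(x^*)^T(x-x^*)+\lambda\|x\|_1-\lambda\|x^*\|_1 .
$$

The convex function $\psi$ vanishes at $x^*$ and has the same directional derivatives there as $f$. Hence $\psi\geq0$ on the feasible set, and

$$
X^*=\{x: e^Tx=0,\ Ax=Ax^*,\ \psi(x)\le0\}.
$$

This is a finite linear system, because $\psi$ is a maximum of finitely many affine functions. Its largest violation at $x^k$ is at most $\sqrt{2\Delta_k}+\Delta_k=O(\sqrt{\Delta_k})$, so Hoffman's bound gives (12). ∎

## 5 Conclusions

The global convergence of AS-ZSL follows from inequality (9), which comes from applying one estimate to the two cycles around an MVP iteration. The first cycle makes the multiplier estimate accurate, and the second makes the visited variables nearly optimal. The active-set test itself accounts for the skipped variables.

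The argument never uses that the pair in Strategy MVP is maximally violating, nor the particular weights in (4). The results therefore remain valid for any pair with distinct columns, and for any convex combination of the partial derivatives of $f$ on the support of $x^k$.

## Appendix A. Repeated columns

In [5], the convention of Section 3.3 is enforced by deleting the variable $x_i$ whenever a pair $i\neq j$ with $A^i=A^j$ is met. Replacing $(x_i,x_j)$ with $(0,x_i+x_j)$ preserves $e^Tx$ and $Ax$, and does not increase $\|x\|_1$. So the deletion keeps the current point feasible without increasing $f$. For the same reason it leaves the optimal value unchanged, and solutions of the reduced problem, padded with zeros, solve (1).

Fewer than $n$ deletions can occur. Section 4 uses only a tail of the sequence, so it applies to the reduced problem after the last deletion.

## References

[1] J. Aitchison and J. Bacon-Shone. Log contrast models for experiments with mixtures. *Biometrika*, 71:323–330, 1984.

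[2] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[3] A. Cristofari. An almost cyclic 2-coordinate descent method for singly linearly constrained problems. *Computational Optimization and Applications*, 73:411–452, 2019.

[4] A. Cristofari. Active-set identification with complexity guarantees of an almost cyclic 2-coordinate descent method with Armijo line search. *SIAM Journal on Optimization*, 32:739–764, 2022.

[5] A. Cristofari. A decomposition method for lasso problems with zero-sum constraint. *European Journal of Operational Research*, 306:358–369, 2023. Numbering follows arXiv:2204.07065.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

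[7] K. Khare and B. Rajaratnam. Convergence of cyclic coordinatewise $\ell_1$ minimization. arXiv:1404.5100.

[8] J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

[9] W. Lin, P. Shi, R. Feng and H. Li. Variable selection in regression with compositional covariates. *Biometrika*, 101:785–797, 2014.

[10] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

[11] P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.
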